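# ON THE MINIMIZATION OF A GAUSSIAN KERNEL NORM SUBJECT TO A RANDOM SAMPLE FROM AN INCONSISTENT FAMILY OF LINEAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The norm of a Gaussian kernel of fixed width on $\mathbb R^d$ is minimized subject to $n$ independently sampled constraints $Y_if(X_i)\ge1$, $Y_i=\pm1$. This is the hard margin support vector machine without intercept. The family being sampled need not be consistent. It is assumed that $X$ has a bounded density and moments of all orders, and that both signs occur. The probability of violating a new constraint, the fraction of active constraints and the growth of the minimum norm are shown to be determined asymptotically by the least degree of a polynomial separating the sample. It follows that the probability of misclassification is asymptotically at most $\min(\frac12,2^dL^*)$, where $L^*$ is the Bayes risk. In particular it tends to zero whenever $Y$ is a measurable function of $X$. Convergence rates are obtained when $X$ is bounded.

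## 1. Introduction.

Wahba, in [19], studies the minimization of $\|f\|$ over a Hilbert space $\mathcal H$ under a continuous family of constraints, which after normalization read

$$1\le\langle\eta_t,f\rangle,\qquad t\in T. \tag{1.1}$$

She bounds the minimum norm $\Lambda$, replaces $T$ by a finite set, and estimates how far the resulting approximate solution can violate the omitted constraints. Her convergence rates are deduced from this estimate, which is proportional to $\Lambda$.

Linear independence of the retained $\eta_t$ makes the discretized problem solvable. It does not make (1.1) solvable. Thus the approximate solutions can be computed even when $\Lambda=\infty$, and one may ask whether they still satisfy most of the constraints, when that is possible at all. The answer is not evident, since the method enforces every sampled constraint, however great the cost in norm.

The main result of this paper is an affirmative answer for the best known instance of the problem. Let $\mathcal H$ be the Hilbert space on $\mathbb R^d$ with reproducing kernel

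$$K(x,x')=K_x(x')=\exp(-|x-x'|^2/2). \tag{1.2}$$

Any other fixed width is reduced to this one by rescaling. For $t=(x,y)$, $y=\pm1$, let $\eta_t=yK_x$. Let $T$ be the support of a random pair $(X,Y)$. Then (1.1) is inconsistent as soon as the two classes $Y=1$ and $Y=-1$ touch or overlap. Given independent copies $(X_i,Y_i)$, let $f_n$ be the solution of

$$\text{minimize }\|f\|\quad\text{subject to}\quad Y_if(X_i)\ge1,\quad i=1,\dots,n. \tag{1.3}$$

This is the hard margin support vector machine [17], without intercept. We assume throughout:

**(A)** $X$ has a density bounded by a constant $\rho$, $E|X|^q<\infty$ for every $q>0$, and $0<\Pr(Y=1)<1$.

No regularity is required of $p(x)=\Pr(Y=1\mid X=x)$. Put $\Lambda_n=\|f_n\|$, and let $S_n$ be the number of constraints in (1.3) that hold with equality. With the sample held fixed, let

$$V_n=\Pr(Yf_n(X)<1),\qquad L_n=\Pr(Yf_n(X)\le0).$$

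These are the probabilities of violation and of misclassification. If $L^*=E\min(p(X),1-p(X))$ is the Bayes risk, then

$$L^*\le L_n\le V_n. \tag{1.4}$$

Let $\Pi_k$ be the space of polynomials in $d$ variables of degree at most $k$, and let $N(k)=\binom{k+d}{d}$ be its dimension. A polynomial $P$ *separates* a set $W$ of indices if $Y_iP(X_i)>0$ for all $i\in W$. Let $D_n$ be the least degree of a polynomial separating $\{1,\dots,n\}$.

Section 2 relates $\mathcal H$ to the spaces $\Pi_k$, and Section 3 constructs feasible functions of small norm. In Section 4 we show that $D_n$ governs the behavior of (1.3).

**Theorem 1.** *Under* (A), *almost surely,*

$$V_n=\frac{N(D_n)}n+o(1),\qquad \frac{S_n}n=\frac{N(D_n)}n+o(1),\qquad \log\Lambda_n=\big(D_n+o(n^{1/d})\big)\frac{\log n}{2d}. \tag{1.5}$$

Thus, to this order, the width of the kernel has no effect. In Section 5 we estimate $D_n$ and obtain

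**Theorem 2.** *Under* (A) *the following hold almost surely.*

*i)*
$$\limsup_{n\to\infty} L_n\le\limsup_{n\to\infty} V_n\le\min\big(\tfrac12,\;2^dL^*\big). \tag{1.6}$$
*In particular, $L_n\to0$ if $Y$ is any measurable function of $X$.*

*ii) If $d=1$, then $V_n\to E[2p(X)(1-p(X))]$.*

*iii) If $p\equiv\frac12$, then $V_n\to\frac12$ in every dimension.*

For $d=1$, (1.6) is the bound $2L^*$ proved by Cover and Hart [6] for the nearest neighbor rule, and the limit in ii) is the limiting risk of that rule. By ii), the factor $2^d$ in the bound on $V_n$ cannot be lowered when $d=1$. We do not know the best factor for $d\ge2$, nor whether $V_n-L_n$ always tends to zero.

Together with (1.4), the two theorems give bounds on the logarithm of the minimum norm that differ by a factor of two in every dimension:

$$(d!L^*)^{1/d}-o(1)\le\frac{2d\log\Lambda_n}{n^{1/d}\log n}\le2(d!L^*)^{1/d}+o(1). \tag{1.7}$$

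Section 6 gives convergence rates in terms of

$$a_k=\inf_{g\in\Pi_k}\Pr(Yg(X)\le0).$$

**Theorem 3.** *Assume* (A) *and $|X|\le R$. There is a constant $C=C(d,\rho,R)$ such that, whenever $k\ge1$ and $\max(2,\,k^d+na_k)\le m\le n$,*

$$EL_n\le C\,\frac mn\Big(\frac{\log n}{\log m}\Big)^d. \tag{1.8}$$

We now compare these results with earlier work. Margin bounds for $L_n$, including the sharp one of Hanneke and Kontorovich [9], have leading term of order $\Lambda_n^2/n$. Belkin, Ma and Mandal [3] showed that noisy labels force $\log\Lambda_n\ge cn^{1/d}$, so that such bounds are void, and they called for a theory of kernel classifiers that fit noisy data. Belkin [2] bounded the fat shattering dimension of a ball in $\mathcal H$ by a power of the logarithm of its radius. Our argument also uses such a logarithmic dependence. To exploit it one needs an upper bound on $\Lambda_n$ with the correct dependence on $L^*$, and this is supplied here.

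Behavior like (1.6) is called tempered overfitting in [11]. It has been proved for certain neural networks in one dimension [10]. For Gaussian kernel regression with *equality* constraints, the analyses in [11] and [12], which use a Gaussian model for the features, predict that overfitting at fixed width is catastrophic in mean square.

Steinwart [14] found the limit $2L^*$ for the fraction of support vectors of a suitably regularized *soft* margin machine. The fast rates of Steinwart and Scovel [16] use a width and a penalty that vary with $n$. For the hard margin problem with touching classes, Paccolat, Spigler and Wyart [13] derive rates heuristically for a class of kernels that excludes the Gaussian. A connection between Gaussian kernels and polynomials is familiar for interpolation at fixed points as the width tends to infinity [7]. In Theorem 1 the width is fixed and the number of points grows.

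To illustrate Theorem 3, let $X$ be bounded and $Y=\operatorname{sign}\psi(X)$, where $\psi\in C^r(\mathbb R^d)$, $r\ge1$, and $\Pr(|\psi(X)|\le t)=O(t)$. Jackson's theorem gives $a_k=O(k^{-r})$. Taking $k$ of order $n^{1/(r+d)}$, we get

$$EL_n=O(n^{-r/(r+d)}).$$

This holds for every $r$ with the same procedure, in which nothing is tuned. If $\psi$ is a polynomial, the rate is $O((\log n)^d/n)$.

## 2. Reduction to a problem about polynomials.

Almost surely the $X_i$ are distinct, so the elements $z_i=Y_iK_{X_i}$ are linearly independent. They have norm one, and hence $\Lambda_n\ge1$. The Kuhn–Tucker conditions give

$$f_n=\sum_ic_iz_i,\qquad c_i\ge0,\qquad c_i(\langle z_i,f_n\rangle-1)=0,\qquad \sum_ic_i=\Lambda_n^2. \tag{2.1}$$

Deleting constraints with $c_i=0$ does not change the solution. Let $A_n$ be the set of active constraints, so that $S_n=|A_n|$. Since $K>0$, both labels occur in $A_n$ if both occur in the sample.

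Until Section 6, let $R=R_n$ be the least number $R\ge1$ with $\Pr(|X|>R)\le n^{-3}$. By (A), $R=n^{o(1)}$. Almost surely, for all large $n$, the closed ball $B$ of radius $R$ about the origin contains $X_1,\dots,X_n$. We write $\|\cdot\|_\infty$ for the supremum norm on $B$. Until Section 6, constants $C$ depend only on $d$.

Let $w(x)=e^{-|x|^2/2}$. Since $K(x,x')=w(x)w(x')\sum_\alpha x^\alpha x'^\alpha/\alpha!$, the space $\mathcal H$ consists of the functions

$$f=wF,\qquad F=\sum_\alpha b_\alpha x^\alpha,\qquad \|f\|^2=\sum_\alpha\alpha!\,b_\alpha^2<\infty$$

(see [15]). Let $F_k$ and $E_k$ be the Taylor polynomials of degree $k$ of $F$ and of $1/w$. Note that $E_k\ge1$. Put

$$e_k=e^{R^2}R^k/\sqrt{k!}. \tag{2.2}$$

**Lemma 1.** *For $k\ge1$, $P\in\Pi_k$, $f=wF\in\mathcal H$ and $x\in B$,*

$$\|wP\|\le C^k\sqrt{k!}\,\|P\|_\infty, \tag{2.3}$$

$$\|F-F_k\|_\infty\le e_k\|f\|,\qquad \|1/w-E_k\|_\infty\le e_k,\qquad \operatorname{dist}(K_x,w\Pi_k)\le e_k. \tag{2.4}$$

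*Proof.* The coefficients of $P$ are bounded by $C^k\|P\|_\infty$. This follows from the classical estimate in one variable, applied to each variable on a cube inscribed in the unit ball. Also $\alpha!\le k!$ for $|\alpha|\le k$, and $N(k)\le(d+1)^k$. This proves (2.3).

By the Cauchy–Schwarz inequality and $(k+l)!\ge k!\,l!$,

$$|F(x)-F_k(x)|^2\le\|f\|^2\sum_{j>k}R^{2j}/j!\le e_k^2\|f\|^2.$$

The map $f\mapsto wF_k$ is the orthogonal projection onto $w\Pi_k$, and $w\le1$, so the last inequality in (2.4) follows as well. Finally, $2^ll!\ge\sqrt{(2l)!}$ gives

$$\|1/w-E_k\|_\infty\le\sum_{j>k}\frac{R^j}{\sqrt{j!}}\le\frac{R^k}{\sqrt{k!}}\Big(\sum_{l\ge1}2^{-l}\Big)^{1/2}\Big(\sum_{l\ge1}\frac{(2R^2)^l}{l!}\Big)^{1/2}\le e_k.\qquad\blacksquare$$

By John's theorem, each $\Pi_k$ has a Euclidean norm satisfying $\|P\|_\infty\le\|P\|_2\le\sqrt{N(k)}\,\|P\|_\infty$. Let $\phi_k(x)\in\Pi_k$ represent evaluation at $x$ in the corresponding inner product. Since $X$ has a density, the sample is almost surely in *general position*: for every $k$, any $N(k)$ or fewer of the vectors $\phi_k(X_i)$ are linearly independent. We need a quantitative form of this fact that holds for all subsets at once.

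The Remez inequality of Brudnyi and Ganzburg [4] states that, for $P\in\Pi_k$ and $U\subset B$ of positive measure,

$$\|P\|_\infty\le\Big(\frac{4d\operatorname{vol}B}{\operatorname{vol}U}\Big)^k\sup_U|P|.$$

Put $\Gamma=\max(1,\,4d\sqrt{d+1}\,\rho\operatorname{vol}B)=n^{o(1)}$. It follows that, for $k\ge1$, $0\ne P\in\Pi_k$ and $\tau>0$,

$$\Pr\big(X\in B,\ |P(X)|\le\tau^k\|P\|_2\big)\le\Gamma\tau. \tag{2.5}$$

For $J\subset\{1,\dots,n\}$, let $r_{J,k}(x)$ be the distance from $\phi_k(x)$ to the span of $\{\phi_k(X_i):i\in J\}$. Its square is the sum of the squares of an orthonormal basis for the polynomials in $\Pi_k$ that vanish at $X_i$, $i\in J$. Thus $r_{J,k}^2\in\Pi_{2k}$, and $0\le r_{J,k}\le1$ on $B$. Define

$$Z(J,k,\tau)=\{j\le n:\ j\notin J,\ X_j\in B,\ r_{J,k}(X_j)\le\tau^k\},$$

and set

$$\tau_1=\frac1{\Gamma n^6},\qquad \tau_2=\frac1{\Gamma\log n},\qquad \delta_n=\frac3{\log\log n}.$$

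**Lemma 2.** *i) For $n\ge2$, with probability at least $1-4n^{-3}$,*

$$|Z(J,k,\tau_1)|\le|J|/2\quad\text{whenever }1\le k\le n,\ |J|<N(k). \tag{2.6}$$

*ii) Almost surely, for all large $n$,*

$$|Z(J,k,\tau_2)|\le\delta_nn\quad\text{whenever }1\le k\le n^2,\ |J|<N(k). \tag{2.7}$$

*Proof.* Fix $J$ and $k$, and condition on the points indexed by $J$. Some $P\in\Pi_k$ with $\|P\|_2=1$ vanishes at these points, and $r_{J,k}\ge|P|$. By (2.5) and independence,

$$\Pr(|Z(J,k,\tau)|\ge l)\le\binom nl(\Gamma\tau)^l.$$

For i), take $l=\lfloor|J|/2\rfloor+1$. At most $2n^{2l-1}$ sets $J$ give a particular value of $l$. The probability that (2.6) fails is therefore at most

$$n\sum_{l\ge1}2n^{2l-1}\,n^l\,n^{-6l}\le4n^{-3}.$$

The probability that (2.7) fails is at most $n^24^n(\log n)^{-\delta_nn}=n^2(4/e^3)^n$, which is summable. $\blacksquare$

## 3. Feasible functions of small norm.

In this section the sample is assumed to lie in $B$, to be in general position, and to satisfy (2.6). We begin with the usual maximal volume argument for choosing interpolation points.

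**Lemma 3.** *Let $W\subset\{1,\dots,n\}$, $k\ge1$ and $\tau>0$. There are $J\subset W$ and $h\in\Pi_k$ such that*

$$W\setminus J\subset Z(J,k,\tau),\qquad h(X_i)=Y_i\ \ (i\in J),\qquad \|h\|_\infty\le n\tau^{-k}.$$

*Proof.* Let $v(J)$ be the $|J|$-dimensional volume of the parallelepiped spanned by $\phi_k(X_i)$, $i\in J$, with $v(\emptyset)=1$. Choose $J\subset W$ to maximize $v(J)\tau^{-k|J|}$.

Comparison with $J\cup\{j\}$ gives $r_{J,k}(X_j)\le\tau^k$ for $j\in W\setminus J$. Comparison with $J\setminus\{i\}$ gives $r_{J\setminus\{i\},k}(X_i)\ge\tau^k$ for $i\in J$. Hence, for $i\in J$, there is $h_i\in\Pi_k$ with $\|h_i\|_\infty\le\tau^{-k}$ that equals 1 at $X_i$ and vanishes at the other points indexed by $J$. Take $h=\sum_{i\in J}Y_ih_i$. $\blacksquare$

The next lemma removes $m$ violations at the price of $O(m^{1/d})$ in degree. Multiplying by the square of a polynomial that vanishes at the errors is a device used on the Boolean cube by Aspnes, Beigel, Furst and Rudich [1]. Here the size of the product must also be controlled, and for this reason we remove only half of the violations at each step.

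**Lemma 4.** *Let $W\subset\{1,\dots,n\}$, and let the polynomial $g$ satisfy $Y_ig(X_i)\ge1$ for all but $m$ indices $i\in W$. Then there is a polynomial $G$ with $Y_iG(X_i)\ge1$ for all $i\in W$, and*

$$\deg G\le\deg g+Cm^{1/d},\qquad \|G\|_\infty\le(\Gamma n)^{Cm^{1/d}}\max(1,\|g\|_\infty). \tag{3.1}$$

*Proof.* Suppose $m\ge1$. Let $k$ be the least integer with $N(k)>m$, so that $1\le k\le\min(n,Cm^{1/d})$. Apply Lemma 3, with $\tau=\tau_1$, to the set of the $m$ exceptional indices. With the resulting $J$ and $h$, put

$$\tilde g=h+(1+\|h\|_\infty)\,\tau_1^{-2k}\,r_{J,k}^2\,g. \tag{3.2}$$

If $i\in J$, then $Y_i\tilde g(X_i)=1$. If $i\in W$ lies in neither $J$ nor $Z(J,k,\tau_1)$, then $i$ is not exceptional for $g$, and

$$Y_i\tilde g(X_i)\ge-\|h\|_\infty+(1+\|h\|_\infty)=1.$$

By (2.6), $\tilde g$ has at most $m/2$ exceptional indices. Moreover,

$$\deg\tilde g\le\deg g+2k,\qquad \|\tilde g\|_\infty\le3n\tau_1^{-3k}\max(1,\|g\|_\infty).$$

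Since (2.6) holds for all $J$ simultaneously, the step may be repeated until no exception remains. The successive values of $k$ have sum at most $C\sum_{j\ge0}(2^{-j}m)^{1/d}$, and (3.1) follows. $\blacksquare$

The function $f=e^{R^2/2}wG$ satisfies $Y_if(X_i)\ge1$ on $W$. If $\deg G\le j$ and $j\ge1$, then (2.3) gives

$$\log\|f\|\le\tfrac12R^2+Cj+\tfrac12j\log j+\log\|G\|_\infty. \tag{3.3}$$

From now on write

$$\kappa=n^{1/d},\qquad \ell=\tfrac12\kappa\log\kappa.$$

The next lemma shows that separability alone, with no assumption on the margin, gives a bound on the norm.

**Lemma 5.** *Assume also* (2.7). *Fix $b>0$, and let $1\le k\le b\kappa$. If $W$ is separated by a polynomial in $\Pi_k$, then some $f\in\mathcal H$ satisfies $Y_if(X_i)\ge1$ for $i\in W$, and*

$$\log\|f\|\le(k/\kappa+o(1))\,\ell.$$

*The term $o(1)$ is uniform in $W$ and $k$.*

*Proof.* Suppose first that $|W|\ge N(k)$. The cone

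$$\{P\in\Pi_k:\ Y_iP(X_i)\ge0,\ i\in W\}$$

is not $\{0\}$, and by general position it contains no line. Let $P$ generate an extreme ray, with $\|P\|_2=1$. The constraints active at $P$ have rank $N(k)-1$. By general position they form a set $W_0$ of exactly $N(k)-1$ indices, and $r_{W_0,k}=|P|$.

Apply Lemma 3 to $W_0$ with $\tau=\tau_2$, and put

$$g=h+(1+\|h\|_\infty)\,\tau_2^{-k}P.$$

Then $Y_ig(X_i)\ge1$ for every $i\in W$ outside $Z(J,k,\tau_2)\cup Z(W_0,k,\tau_2)$.

If $|W|<N(k)$, apply Lemma 3 to $W$ itself, with $\tau=\tau_2$, and put $g=h$.

In either case, (2.7) shows that $g\in\Pi_k$ has at most $2\delta_nn=o(n)$ exceptional indices. Also

$$\|g\|_\infty\le3n\tau_2^{-2k}=e^{o(\ell)},$$

because $\tau_2=n^{-o(1)}$. Lemma 4 now gives $G$ with $\deg G\le k+o(\kappa)$ and $\|G\|_\infty\le e^{o(\ell)}$. Since $R^2=o(\ell)$, the result follows from (3.3). $\blacksquare$

## 4. The active constraints and the probability of violation.

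The following lemma will limit the number of constraints that can be active at a function of given norm.

**Lemma 6.** *Almost surely, for all large $n$, the following holds for every $1\le k\le n^2$. If both labels occur in $W\subset\{1,\dots,n\}$, and some $P\in\Pi_k$ satisfies*

$$|P(X_i)-Y_iE_k(X_i)|\le\tau_2^k \tag{4.1}$$

*for all $i\in W$, then $|W|\le N(k)+\delta_nn$.*

*Proof.* For a set $J$ of indices, let $P_J$ minimize $\|P\|_2$ over $\Pi_k$ subject to (4.1) for $i\in J$, provided these constraints are consistent. Call $J$ *admissible* if $P_J$ exists and both $\|P_J-E_k\|_2\ge1$ and $\|P_J+E_k\|_2\ge1$.

Condition on the pairs indexed by $J$. If $J$ is admissible, then by (2.5) each $i\notin J$ has $X_i\in B$ and satisfies (4.1) for $P_J$ with probability at most $2/\log n$. These events are independent. For large $n$, the probability that more than $\delta_nn$ of them occur, for some $k$ and some admissible $J$, is at most

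$$n^24^n(2/\log n)^{\delta_nn}\le n^2(8/e^3)^n.$$

This is summable. We may therefore suppose that this event does not occur, and that the sample lies in $B$.

Let $W$ be as in the statement. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, $P_W=P_J$ for some $J\subset W$ with $|J|\le N(k)$. At an index $i\in W$ with $Y_i=1$,

$$(P_W+E_k)(X_i)\ge2E_k(X_i)-\tau_2^k\ge1.$$

Similarly $(P_W-E_k)(X_i)\le-1$ at an index with $Y_i=-1$. Thus $J$ is admissible, and $|W\setminus J|\le\delta_nn$. $\blacksquare$

The relation between $S_n$ and $V_n$ is a general fact about sampled convex programs, due to Campi and Garatti [5], [8]. A short proof of the form we need, by their method, is in the Appendix.

**Lemma 7.** *For $0<\varepsilon<1$,*

$$\Pr(|V_n-S_n/n|\ge\varepsilon)\le2n(1+2n/\varepsilon)\,e^{-n\varepsilon^2/2}.$$

*Proof of Theorem 1.* Almost surely, for all large $n$, Lemmas 5 and 6 apply and both labels occur in the sample. Uniformly for $k=O(\kappa)$,

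$$N(k)/n=(k/\kappa)^d/d!+o(1). \tag{4.2}$$

Define

$$\lambda_n=\frac{\log\Lambda_n}{\ell},\qquad \mu_n=\frac{D_n}\kappa,\qquad \nu_n=\Big(\frac{d!\,S_n}n\Big)^{1/d}.$$

We show that these three numbers differ by $o(1)$.

By general position, every set of at most $N(k)$ indices is separated by a member of $\Pi_k$. In particular $\mu_n$ is bounded. Lemma 5, applied to the whole sample, gives

$$\lambda_n\le\mu_n+o(1). \tag{4.3}$$

Likewise, $A_n$ is separated by a polynomial of degree at most $(\nu_n+o(1))\kappa$. Since $f_n$ also minimizes the norm subject only to the constraints in $A_n$, Lemma 5 gives

$$\lambda_n\le\nu_n+o(1). \tag{4.4}$$

For the reverse inequalities, fix $\varepsilon>0$ and let $k=\lceil(\lambda_n+\varepsilon)\kappa\rceil$. By (4.3), $\varepsilon\kappa\le k=O(\kappa)$. Stirling's formula and $R=n^{o(1)}$ give $\log e_k=-(k/\kappa+o(1))\ell$, whereas $\tau_2^k=e^{-o(\ell)}$. Hence, for large $n$,

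$$e_k(\Lambda_n+1)=e^{-(\varepsilon+o(1))\ell}\le\tau_2^k<1. \tag{4.5}$$

Write $f_n=wF$. Then $Y_iF(X_i)\ge1/w(X_i)\ge1$ for all $i\le n$. By (2.4) and (4.5), $F_k$ separates the sample, so $D_n\le k$.

For $i\in A_n$ we have $F(X_i)=Y_i/w(X_i)$. By (2.4) and (4.5) again, $F_k$ satisfies (4.1) on $A_n$. Both labels occur in $A_n$, so Lemma 6 gives $S_n\le N(k)+\delta_nn$.

As $\varepsilon$ is arbitrary, these two bounds show that

$$\mu_n\le\lambda_n+o(1),\qquad \nu_n\le\lambda_n+o(1). \tag{4.6}$$

The assertions about $S_n$ and $\Lambda_n$ follow from (4.2), (4.3), (4.4) and (4.6). The assertion about $V_n$ then follows from Lemma 7 and the Borel–Cantelli lemma. $\blacksquare$

## 5. Bounds on the least degree, and two cases in which the limit can be found.

By Theorem 1 it remains only to estimate $N(D_n)/n$, and the size of the coefficients no longer matters.

We use two results of geometric probability. Let $\zeta_1,\dots,\zeta_n$ be independent and identically distributed in $\mathbb R^N$, $n>N$. Wagner and Welzl [18] proved that, if their law is absolutely continuous, then

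$$\Pr(0\in\operatorname{conv}\{\zeta_1,\dots,\zeta_n\})\le2^{-(n-1)}\sum_{j=N}^{n-1}\binom{n-1}j. \tag{5.1}$$

Wendel [20] proved that equality holds for every law that is symmetric about the origin and gives no mass to hyperplanes through the origin.

Inequality (5.1) extends to every law giving no mass to such hyperplanes. Indeed, any $N$ of the $\zeta_i$ are then almost surely linearly independent, so that if the origin is in the convex hull, it is in the interior. This property survives small perturbations. We may therefore add independent normal vectors of small variance and apply Fatou's lemma.

*Proof of Theorem 2.* i) Fix $0<\varepsilon<\frac12$. By Lusin's theorem, the Bayes rule, with values $\pm1$, is continuous on a compact set of probability at least $1-\varepsilon$. Approximating it there within $\frac12$, we obtain a polynomial $g$ with

$$\Pr(Yg(X)\le0)\le L^*+\varepsilon.$$

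Let $W=\{i\le n:Y_ig(X_i)\le0\}$, and let $k$ be the least integer with $N(k)>|W|$. By general position, some $q\in\Pi_k$ vanishes at the points indexed by $W$ and at no other sample point. Also, some $h\in\Pi_k$ has $h(X_i)=Y_i$ on $W$. For large $M$, the polynomial $h+Mq^2g$ separates the sample. Hence $D_n\le2k+\deg g$. By (4.2) and the strong law of large numbers,

$$N(D_n)/n\le2^d|W|/n+o(1)\le2^d(L^*+\varepsilon)+o(1).$$

Next, let $k$ be the least integer with $N(k)\ge(\frac12+\varepsilon)n$, and put $\zeta_i=Y_i\phi_k(X_i)$. The law of $\zeta_i$ gives no mass to hyperplanes through the origin, and $D_n>k$ exactly when $0\in\operatorname{conv}\{\zeta_i\}$. By (5.1) this has exponentially small probability. Thus $\limsup N(D_n)/n\le\frac12+\varepsilon$ almost surely. Letting $\varepsilon\to0$ proves i).

ii) For $d=1$, $D_n$ is the number of sign changes in the labels when the $X_i$ are arranged in increasing order.

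Suppose first that $p$ is a step function, equal to $p_j$ on an interval containing $n_j$ sample points. Given the $X_i$, the mean of $D_n$ is $\sum_j2n_jp_j(1-p_j)+O(1)$. Changing one label changes $D_n$ by at most 2. The bounded differences inequality and the strong law therefore give $D_n/n\to E[2p(X)(1-p(X))]$ almost surely.

In general, choose a step function $\tilde p$ with values in $[0,1]$ and $E|p(X)-\tilde p(X)|<\varepsilon$. Generate the labels for $p$ and $\tilde p$ from the same uniform variables. They differ at no more than $(\varepsilon+o(1))n$ indices, so the two values of $D_n/n$ differ by at most $2\varepsilon+o(1)$. The two expectations differ by at most $2\varepsilon$. This proves ii).

iii) If $p\equiv\frac12$, the law of $Y\phi_k(X)$ is symmetric, so (5.1) is an equality. Let $k$ be the greatest integer with $N(k)\le(\frac12-\varepsilon)n$. Then $\Pr(D_n\le k)$ is exponentially small. Together with i), this gives $N(D_n)/n\to\frac12$. $\blacksquare$

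## 6. Rates of convergence.

Now let $R\ge1$ be a fixed bound for $|X|$. Then $\Gamma$ is a constant, and $C$ may depend on $d$, $\rho$ and $R$. Lemmas 1, 2 i), 3 and 4 and inequality (3.3) remain valid.

The term $\delta_nn$ in Lemma 6 is too large for our present purpose. We count instead the points that are misclassified when left out, as in [17]. Let $f^{(i)}$ solve (1.3) with the $i$th constraint deleted, and let

$$I_n=\{i\le n:\ \langle z_i,f^{(i)}\rangle\le0\}.$$

By symmetry,

$$EL_n=E|I_{n+1}|/(n+1). \tag{6.1}$$

**Lemma 8.** *If $j\ge1$ and $2e_j\Lambda_n^2<1$, then $|I_n|\le N(j)$.*

*Proof.* Each $i\in I_n$ has $c_i>0$ in (2.1). Suppose that $|I_n|>N(j)$. Then there is a nonzero vector $\theta$, supported on $I_n$, such that $v=\sum_l\theta_lz_l$ is orthogonal to $w\Pi_j$.

Choose the sign of $\theta$ so that $\sum_l\theta_l\le0$. Some coordinate is then negative. Choose the scale so that $c'=c+\theta\ge0$ and $c_i'=0$ for some $i\in I_n$. By (2.1),

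$$\sum_l|\theta_l|\le\sum_l(c_l+c_l')\le2\Lambda_n^2.$$

Projecting each $z_l$ on the orthogonal complement of $w\Pi_j$ and using (2.4), we get $\|v\|\le2e_j\Lambda_n^2<1$.

Put $h=f_n-f^{(i)}$. If $c_l'>0$, then constraint $l$ is active at $f_n$ and is satisfied by $f^{(i)}$. Therefore

$$\langle h,f_n+v\rangle=\sum_lc_l'\langle h,z_l\rangle\le0.$$

Also $\langle h,f^{(i)}\rangle\ge0$, because $f^{(i)}$ is the element of least norm in a convex set containing $f_n$. Consequently

$$\|h\|^2\le\langle h,f_n\rangle\le\|h\|\,\|v\|,$$

and $\|h\|<1$. This contradicts $\langle h,z_i\rangle\ge1$. $\blacksquare$

*Proof of Theorem 3.* We apply the preceding lemmas to a sample of size $n+1$. Choose $g_0\in\Pi_k$ with $\|g_0\|_2=1$ and $\Pr(Yg_0(X)\le0)\le a_k+1/n$. Put $g=\tau_1^{-k}g_0$. By (2.5),

$$\Pr(Yg(X)<1)\le a_k+2/n.$$

Thus the number $M$ of sampled constraints violated by $g$ satisfies $EM\le4m$.

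Let $u=(m+M)^{1/d}$, so that $k\le u\le2n+1$. On the event (2.6), Lemma 4 gives a polynomial $G$ satisfying all $n+1$ constraints, with $\deg G\le Cu$ and $\log\|G\|_\infty\le Cu\log n$. By (3.3),

$$\log\Lambda_{n+1}\le Cu\log n. \tag{6.2}$$

Let $j=\lceil C_1u\log n/\log m\rceil$, where $C_1=C_1(d,\rho,R)$ is large. Then $j\ge C_1u\ge C_1m^{1/d}$, and (2.2) gives

$$\log(1/e_j)\ge\tfrac14j\log j\ge\frac{C_1}{4d}\,u\log n.$$

By (6.2), a sufficiently large $C_1$ makes $2e_j\Lambda_{n+1}^2<1$. Lemma 8 then gives

$$|I_{n+1}|\le N(j)\le C(m+M)\Big(\frac{\log n}{\log m}\Big)^d.$$

The event (2.6) fails with probability at most $4n^{-3}$, and $|I_{n+1}|\le n+1$ always. Taking expectations and using (6.1) proves (1.8). $\blacksquare$

## Appendix

*Proof of Lemma 7.* For a nonempty set $J$ of indices, let $f_J$ be the solution subject to the constraints in $J$. It is real analytic and tends to zero at infinity, so it takes the values $\pm1$ only on a Lebesgue null set. Hence, up to a null event, $A_n=J$ exactly when all the constraints in $J$ are active at $f_J$ and $f_J$ satisfies the remaining ones.

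For $k\ge1$ define the measure $\sigma_k(U)=\Pr(S_k=k,\ V_k\in U)$ on $[0,1]$. Then, for every $s\ge k$,

$$\Pr(S_s=k,\ V_s\in U)=\binom sk\int_U(1-v)^{s-k}\,\sigma_k(dv)\le1. \tag{A.1}$$

Fix $1\le k\le n$. For the event $\{S_n=k,\ V_n\ge k/n+\varepsilon\}$, put $a=k/n+\varepsilon/2$. For the event $\{S_n=k,\ V_n\le k/n-\varepsilon\}$, put $a=k/n-\varepsilon/2$. Unless the event is empty, $\varepsilon/2\le a<1$. Let $s=\lfloor k/a\rfloor$, so that $k\le s\le2n/\varepsilon$.

In the first case $s\le n$ and $v\ge a$ on the range of integration. In the second case $s\ge n$ and $v\le a$. In both, $(1-v)^{n-s}\le(1-a)^{n-s}$. Applying (A.1) at the sample sizes $n$ and $s$, we find that the event has probability at most

$$\frac{\binom nk(1-a)^{n-s}}{\binom sk}=\frac{b(k;n,a)}{b(k;s,a)},\qquad\text{where } b(k;s,a)=\binom ska^k(1-a)^{s-k}.$$

Since $sa\le k<(s+1)a$, the integer $k$ is a mode of $b(\cdot\,;s,a)$. The denominator is therefore at least $1/(s+1)$. The numerator is at most $e^{-n\varepsilon^2/2}$, by Hoeffding's inequality. Summing over $k$ and the two cases proves the lemma. $\blacksquare$
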